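# The Exact Limit of Weapon-Target Assignment with Few Reassignments

Claude

*Autonomous unpublished manuscript*

A team of weapons that gains or loses members must re-plan, and each new plan diverts weapons that are already under way. This paper determines the largest fraction of the optimal expected destroyed value that can be maintained with few reassignments. For arbitrary target values and kill probabilities, it is a constant $\rho^*\approx0.674$ defined by a differential equation. For teams of at most $m$ weapons, a deterministic decentralized algorithm maintains the fraction $\rho^*-\varepsilon$ with amortized $O(\varepsilon^{-1}\log(m/\varepsilon))$ reassignments per arrival or loss. It uses atomic exchanges among $O(1/\varepsilon)$ weapons and needs no bound on delays. Its value guarantee applies whenever the exchanges have settled. Conversely, any fixed fraction above $\rho^*$ requires $m^{\Omega(1)}$ reassignments per event in the worst case, even for a centralized, randomized planner with unlimited computation. The same threshold holds when only losses occur and the expected number of reassignments after each loss is bounded, although the policy that attains it there is centralized and is not claimed to be efficient.

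## Nomenclature

| Symbol | Meaning |
|---|---|
| $a_{ij}$ | load that worker $i$ would place on task $j$ |
| $B_i,\ C_i$ | reduced credit and credit of worker $i$ |
| $c$ | the constant $1/\rho^*$ |
| $D(\sigma)$ | expected completed value of assignment $\sigma$ |
| $g,\ G$ | credit function and its limit for large loads |
| $K$ | largest number of workers in an exchange |
| $\ell$ | number of tasks/targets |
| $m$ | bound on the number of workers/weapons present |
| $Pk_{ij}$ | probability that worker $i$ completes task $j$ |
| $S_j,\ L_j$ | roster of task $j$ and its total load |
| $u_i$ | load preceding worker $i$ on its roster |
| $V_j$ | value of task $j$ |
| $\theta_i$ | reservation value of worker $i$ |
| $\Phi,\ \Psi_j$ | potential, and product of the credits on task $j$ |
| $\varphi(x)$ | $1-e^{-x}$ |

## I. Introduction

The weapon-target assignment (WTA) problem asks how to distribute weapons of known effectiveness over targets of known value. It dates to 1958 [1], is NP-complete [2], and has a large literature of exact and heuristic methods [3, 4]. Decentralized methods include games [5], consensus-based auctions that guarantee half of the optimal value [6], and marginal-return bidding [7].

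A principal reason to decentralize is that the team changes during a mission. Hendrickson et al. [8] solve a convex relaxation of WTA asynchronously, and they show in an experiment that the team repairs the loss of one weapon by reassigning one other. Their bounds concern the relaxed problem for a fixed team, so they do not say whether such a small repair is possible in general. The question matters because every reassignment costs a message and a change of course. It also arises repeatedly, since weapons are launched at different times and a silent weapon that was presumed lost may return. This paper asks how good a plan can be kept when each event is allowed only a few reassignments.

Existing results do not answer this question. For a fixed team, submodularity gives a centralized $(1-1/e)$-approximation [9], with refinements in [10, 11]. For changing inputs, a ratio near $1-1/e$ can be maintained with a number of changes that is competitive with a clairvoyant planner [12, 13], but that benchmark is not an absolute bound per event. Sharp thresholds with absolute bounds are known for selecting $k$ elements from a growing set: $2/3$ with unlimited computation [14] and $2-\sqrt2$ with polynomially many queries [15]. They do not cover assignment constraints or losses.

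The contributions of this paper are:

a) an asynchronous algorithm, based on atomic local exchanges, that comes arbitrarily close to the ratio $\rho^*$ with a logarithmic amortized number of reassignments;

b) a proof that any larger ratio requires polynomially many reassignments;

c) the same threshold for attrition alone, with reassignments counted in expectation after each loss and computation unrestricted;

d) the corresponding threshold, $1-1/e$, for budgeted allocation with arbitrary bids.

It is proved that $\rho^*\ge21/32$. Thus the guarantee under continual change exceeds the standard guarantee $1-1/e$ for a fixed team.

The constant comes from the theory of Devanur and Jain [16], who characterized the optimal ratio for irrevocably allocating *divisible* items that arrive online. Equation (2) below is their condition specialized to the returns $1-e^{-x}$. What is new is that this constant governs indivisible workers of any strength who arrive, leave, and may be reassigned. The lower bound combines the triangular instances of [16, 17] with nested time scales, a device used for load balancing in [18]. The algorithm uses path and cycle exchanges, as in [3], and optimizes an auxiliary potential, as in [19]. Potentials that bound reassignments appear in [20], and processing small items first is used to limit changes to a knapsack in [13]. The main new ingredients are a potential in which every worker has only logarithmic influence, and an analysis in which indivisibility costs nothing in the ratio.

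Section II states the problems, and Section III derives the threshold and a credit function. Section IV presents and analyzes the algorithm. Section V proves the matching lower bound, and Section VI concludes.

## II. Preliminaries and Problem Statement

As in [8], weapons are called workers and targets are called tasks. There are $\ell$ tasks with values $V_j>0$. If worker $i$ engages task $j$, it completes that task with probability $Pk_{ij}\in[0,1]$, independently of the other workers. An assignment $\sigma$ gives each present worker one task or leaves it idle. The set $S_j$ of workers on task $j$ is its *roster*. The expected completed value is
$$D(\sigma)=\sum_{j=1}^{\ell}V_j\Big(1-\prod_{i\in S_j}(1-Pk_{ij})\Big).$$
Maximizing $D$ is equivalent to minimizing the surviving value used in [8], and all ratios below refer to $D$. Its maximum for the workers currently present is denoted $\mathrm{OPT}$.

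An *event* is the arrival or departure of one worker. At most $m$ workers are present at a time, and $m$ is known. After each event a *policy*, which does not know future events, may change the assignments of present workers. Each change is one *reassignment*. A policy has *ratio* $\rho$ if, for every fixed event sequence, $\mathbb E D\ge\rho\,\mathrm{OPT}$ after its response to each event.

**Problem 1 (Arrivals and losses)** *The team starts empty. Maximize the ratio subject to making at most $RT$ reassignments in expectation during the first $T$ events, for every event sequence and every $T$.* ◊

**Problem 2 (Attrition only)** *The team starts with at most $m$ workers and an assignment chosen freely by the policy. All events are departures. Maximize the ratio subject to making at most $R$ reassignments in expectation after each departure.* ◊

In both problems, $R$ is called the *recourse*.

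## III. Derivation of the Threshold and the Credit Function

The threshold is determined by one scalar differential equation.

**Lemma 1** *The equation*
$$\delta'(v)=\delta(v)-\frac{v}{v+\delta(v)}\tag{1}$$
*has exactly one solution $\delta:[0,\infty)\to(0,1)$. It satisfies*
$$\delta_-(v):=\frac{1+v}{2+\max\{v,1/2\}}\le\delta(v)\le1-\frac1{2.1+2v}=:\delta_+(v).$$

*Proof:* See the appendix. ∎

Define
$$c=1+\delta(0),\qquad\rho^*=1/c.$$
Lemma 1 gives $21/32\le\rho^*\le5/7$. Numerical integration gives $\rho^*\approx0.674$, and no proof uses this decimal value.

Let $z=v+\delta(v)$. The map $u(v)=\int_0^v s/z(s)\,ds$ is an increasing bijection of $[0,\infty)$. Its inverse $v(u)$ satisfies $v'(u)=z/v$ for $u>0$. Equation (1) gives $dz/dv=\delta(1+z)/z>0$. Hence $\ln(1+z)-v+u$ is constant, and $(1+z)e^{-v}=ce^{-u}$. Set
$$\varphi(u)=1-e^{-u},\qquad\Pi(u)=\int_0^ue^{-v(s)}ds,\qquad y(u)=1-(1+v(u))e^{-v(u)}.$$
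The derivative of $\Pi+y$ is $(1+z)e^{-v}$, and therefore
$$\Pi(u)+y(u)=c\,\varphi(u).\tag{2}$$
In the language of [16], $e^{-v(u)}$ is the price paid for effort by a task that already carries load $u$. The next lemma will supply the hard instances.

**Lemma 2** *For every $\rho>\rho^*$ there are $\ell\ge2$ and $\alpha_1,\dots,\alpha_\ell>0$ such that*
$$\sum_{q=1}^{\ell}\varphi(\bar u_q)<\rho\sum_{q=1}^{\ell}\varphi(\alpha_q),\qquad\text{where }\ \bar u_q=\sum_{k=1}^q\frac{\alpha_k}{\ell-k+1}.$$

*Proof:* See the appendix. ∎

A price per unit of effort overpays a strong indivisible worker. It is replaced by a *credit* $g(a,u)$ for adding load $a$ on top of load $u$.

**Lemma 3** *There are functions $g(a,u)$ and $G(u)>0$, with $g(0,u)=0$ and $g(a,u)>0$ for $a>0$, that have the following properties for all nonnegative arguments.*

*(P1) If $0<a\le a'$ and $u\le u'$, then*
$$\frac{g(a,u')}{g(a,u)}\le\frac{g(a',u')}{g(a',u)}\le\frac{G(u')}{G(u)}\le1.$$

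*(P2) For every finite list $(a_q)$, $\ \varphi(\sum_q a_q)\le y(u)+\sum_qg(a_q,u)$.*

*(P3) $\ \Pi(u)+y(u)+g(a,u)\le c\,\varphi(u+a)$.*

*(P4) $\ g(a,u)\,G(u+a)/G(u)\le\Pi(u+a)-\Pi(u)$.*

*Proof:* See the appendix, where $g$ and $G$ are given in Eq. (8). ∎

Section IV uses the credit function only through these properties. They imply $y\ge0$ and $g(a,u)\le g(a,0)\le c\varphi(a)$.

## IV. Decentralized Re-Planning

This section defines a potential and an algorithm that increases it by local exchanges. The number of reassignments is bounded first, followed by the quality of the resulting assignments.

### A. Potential Formulation

Fix $\varepsilon\in(0,1/10]$ and define
$$K=\lceil1/\varepsilon\rceil,\qquad\Delta=\ln\frac{2m}{\varepsilon},\qquad a_{ij}=-\ln\max\{1-Pk_{ij},\varepsilon\},\qquad\theta_i=\frac{\varepsilon}{m}\max_jV_j\varphi(a_{ij}).$$
Worker $i$ is only assigned to tasks with $a_{ij}>0$. Let $L_j=\sum_{i\in S_j}a_{ij}$, let $\tilde D=\sum_jV_j\varphi(L_j)$, and let $\tilde O$ be the maximum of $\tilde D$. If no load on task $j$ is truncated, then $\varphi(L_j)$ is its completion probability. Otherwise $\varphi(L_j)\ge1-\varepsilon$. Thus
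$$D\ge\tilde D,\qquad\tilde O\ge(1-\varepsilon)\mathrm{OPT}.\tag{3}$$

Order each roster by increasing load, breaking ties by worker index. Its last member is its *head*. For $i\in S_j$, let $u_i$ be the total load of the workers preceding $i$. The *credit* and *reduced credit* of $i$ are
$$C_i=V_j\,g(a_{ij},u_i),\qquad B_i=C_i\,\frac{G(u_i+a_{ij})}{G(u_i)}\le C_i.$$
Write $\Psi_j(S_j)=\prod_{i\in S_j}C_i$. The potential is
$$\Phi(\sigma)=\sum_{i\text{ assigned}}\ln\frac{C_i}{\theta_i}.$$
Because of the ordering, the credits of many weak workers do not change when a strong worker comes or goes. Because of the logarithm, weak and strong workers count equally.

**Lemma 4** *Fix a task and omit its index. Let $S$ be a roster with load $L$, and let $a_r>0$.*

*(a) If $r\notin S$, then $\Psi(S+r)\ge\Psi(S)\,Vg(a_r,L)$.*

*(b) If $s\in S$, then $\Psi(S-s)\ge\Psi(S)/C_s$. If $s$ is not the head, then $\Psi(S-s)\ge\Psi(S)/B_s$.*

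*(c) If $s\in S$ and $r\notin S-s$, then $\Psi(S-s+r)\ge\Psi(S)\,Vg(a_r,L)/B_s$.*

*Proof:* For (a), number $S$ as $1,\dots,n$ in order, set $u_{n+1}=L$, and suppose that $r$ enters at position $p$. For $q\ge p$ one has $a_r\le a_q$, and hence $u_q+a_r\le u_{q+1}$. Then (P1) gives
$$\frac{\Psi(S+r)}{\Psi(S)}=Vg(a_r,u_p)\prod_{q=p}^n\frac{g(a_q,u_q+a_r)}{g(a_q,u_q)}\ge Vg(a_r,u_p)\prod_{q=p}^n\frac{g(a_r,u_{q+1})}{g(a_r,u_q)}=Vg(a_r,L).$$

For (b), removing $s$ lowers no other credit. If $s$ has a successor, then by (P1) its credit is multiplied by at least $G(u_s)/G(u_s+a_s)$.

For (c), part (a) gives $\Psi(S-s+r)\ge\Psi(S-s)Vg(a_r,L-a_s)$. If $s$ is not the head, apply (b) and $g(a_r,L-a_s)\ge g(a_r,L)$. If $s$ is the head, then $\Psi(S-s)=\Psi(S)/C_s$ and $L-a_s=u_s$, and (P1) gives $g(a_r,u_s)\ge g(a_r,L)G(u_s)/G(L)$. ∎

### B. Asynchronous Exchange Algorithm

An *exchange of size $k$* assigns distinct workers $i_1,\dots,i_k$ to tasks $j_1,\dots,j_k$, where $j_q$ is the current task of $i_{q+1}$ for each $q<k$. A worker may be assigned to its own current task. The exchange is *improving* if $k\le K$ and it raises $\Phi$ by more than $k\varepsilon$. An assignment with no improving exchange is *stable*. Testing an exchange involves at most $K+1$ rosters.

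**Assumption 1 (Atomic exchanges)** *Each roster, together with its members' data, is kept in a record that survives departures. A departure counts as an event when it is entered in the record. An exchange is tested and committed atomically on the records it involves. Every present worker keeps executing the algorithm, and all delays are finite.* △

No bound on the delays is assumed. Atomicity is a local requirement that [8] does not impose, and it can be met by locking the affected records in a fixed order.

**Algorithm 1** Asynchronous Credit Exchange (executed by each worker $i$)

Step 0: On arrival, start idle and compute $a_{i1},\dots,a_{i\ell}$ and $\theta_i$.

Step 1: Obtain copies of the rosters. They may be outdated by the time they are used.

Step 2: Search the copies for an improving exchange with $i_1=i$. If there is none, return to Step 1.

Step 3: Submit the exchange. It is committed if and only if it is an improving exchange for the current rosters.

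Step 4: Return to Step 1.

Step 2 has at most $K\ell m^{K-1}$ candidates. For fixed $\varepsilon$, it therefore needs polynomially many evaluations of $g$.

### C. Number of Reassignments

**Theorem 1** *Let Assumption 1 hold and let the team start empty. At any time by which $A$ arrivals have occurred, Algorithm 1 has made at most $A\Delta/\varepsilon$ reassignments. If events cease, then it reaches a stable assignment in finite time.*

*Proof:* Every assigned worker has $C_i\le cV_j\varphi(a_{ij})$, so $\ln(C_i/\theta_i)\le\Delta$. The potential starts at zero, and arrivals do not change it. By Lemma 4(b), a departure lowers it by at most $\Delta$. After $A$ arrivals, $A'$ departures, and $Z$ reassignments,
$$\varepsilon Z-A'\Delta\le\Phi\le(A-A')\Delta,$$
which proves the bound.

If events cease, then only finitely many exchanges are committed. After the last one, every worker eventually reads the final rosters. If an improving exchange existed, its first worker would find and commit one. Hence the final assignment is stable. ∎

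### D. Quality of Stable Assignments

Fix a stable assignment. The analysis constructs dual variables from chains of displacements.

A *route of length $k$ from worker $i_1$* is a sequence of tasks $j_1,\dots,j_k$, possibly with repetitions. For $q<k$, the roster of $j_q$ must be nonempty, and its head is denoted $i_{q+1}$. It is also required that $a_{i_qj_q}>0$ for all $q$. The *worth* of the route is $e^{-k\varepsilon}f_1\cdots f_k$, where
$$f_q=\frac{V_{j_q}\,g(a_{i_qj_q},u_{i_{q+1}})}{C_{i_{q+1}}}\quad(q<k),\qquad f_k=V_{j_k}\,g(a_{i_kj_k},L_{j_k}).$$
Suppose that $i_q$ is not already on $j_q$. By Lemma 4(a), replacing the head of $j_q$ by $i_q$ (if $q<k$), or adding $i_q$ to $j_q$ (if $q=k$), multiplies $\Psi_{j_q}$ by at least $f_q$.

The *tail* $j_q,\dots,j_k$ is a route from $i_q$. A route is *admissible* if, for every $q\ge2$, this tail has worth greater than $B_{i_q}$. Let $b_i^k$ be the largest worth of an admissible route from $i$ of length at most $k$, or zero if there is none.

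**Lemma 5** *For $k\le K$, one has $b_i^k\le\theta_i$ if $i$ is idle, $b_i^k\le C_i$ if $i$ is a head, and $b_i^k\le B_i$ otherwise.*

*Proof:* (i) First consider any route of length $n\le K$ from $i=i_1$ whose workers are distinct and whose tasks are distinct. Let $W$ be its worth, and consider the exchange that sends each $i_q$ to $j_q$. If $i$ is idle, this raises $\Phi$ by at least $\ln(f_1\cdots f_n/\theta_i)$, and stability gives $W\le\theta_i$.

Suppose instead that $i$ is on task $j_0$. Each route task $j_q\ne j_0$ has its product $\Psi_{j_q}$ multiplied by at least $f_q$. If $j_0$ is not on the route, then Lemma 4(b) and stability give $W\le C_i$, and they give $W\le B_i$ when $i$ is not a head.

If $j_0=j_q$, let $S'=S_{j_0}$ when $q=n$, and let $S'=S_{j_0}-i_{q+1}$ when $q<n$. Worker $i$ belongs to $S'$ and has the same reduced credit there. The new roster is $S'-i+i_q$. Lemma 4(c), applied to $S'$, shows that $\Psi_{j_0}$ is multiplied by at least $f_q/B_i$. Hence $W\le B_i$ whenever the route contains the task of its first worker.

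(ii) Now take a shortest admissible route that attains $b_i^k>0$. Its workers are distinct. Otherwise, choose $p<q$ with $i_p=i_q$ and $q-p$ minimal. Then $i_p,\dots,i_{q-1}$ are distinct heads, and sending them to $j_p,\dots,j_{q-1}$ permutes them cyclically. Stability gives
$$f_p\cdots f_{q-1}\le e^{(q-p)\varepsilon},$$
which also holds when $q=p+1$ because then $f_p=1$. Deleting $j_p,\dots,j_{q-1}$ therefore does not lower the worth of the route or of any remaining tail. This gives a shorter admissible maximizer, a contradiction.

(iii) The tasks of this route are also distinct. All but the last are distinct because their heads are. Suppose that the last task equals an earlier $j_q$. Then the tail from $i_{q+1}$ has distinct workers and distinct tasks, and it contains the task of $i_{q+1}$. By (i), its worth is at most $B_{i_{q+1}}$, which contradicts admissibility. Thus (i) applies to the whole route and gives the stated bounds. ∎

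**Theorem 2** *Every stable assignment satisfies $D\ge(1-7\varepsilon)\rho^*\,\mathrm{OPT}$.*

*Proof:* Let $T_j$ and $L_j^*$ be the rosters and loads of an assignment attaining $\tilde O$. It is first shown that, for $0\le k<K$ and every $j$,
$$V_j\varphi(L_j^*)+\sum_{i\in S_j}b_i^k\le cV_j\varphi(L_j)+e^{\varepsilon}\sum_{i\in T_j}b_i^{k+1}.\tag{4}$$

Suppose that $S_j$ is empty or that its head $h$ has $b_h^k\le B_h$. Lemma 5 and (P4) give $\sum_{i\in S_j}b_i^k\le V_j\Pi(L_j)$. Routes of length one give $e^\varepsilon b_i^{k+1}\ge V_jg(a_{ij},L_j)$ for $i\in T_j$. Equation (4) then follows from (P2) and (P3) with $u=L_j$ and $a=0$.

Otherwise, write $u=u_h$ and $b_h^k=\mu C_h$. Then $\mu_0<\mu\le1$, where $\mu_0=G(L_j)/G(u)$. Lemma 5 and (P4) give
$$\sum_{i\in S_j}b_i^k\le V_j\big(\Pi(u)+\mu g(a_{hj},u)\big).$$
For $i\in T_j$, placing $j$ in front of the best route from $h$ gives an admissible route from $i$. Hence $e^\varepsilon b_i^{k+1}\ge\mu V_jg(a_{ij},u)$. It remains to prove that
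$$\varphi(L_j^*)-\mu\sum_{i\in T_j}g(a_{ij},u)+\Pi(u)+\mu g(a_{hj},u)\le c\varphi(L_j).$$
The left side is affine in $\mu$, so only the two endpoints need to be checked. At $\mu=1$, the inequality follows from (P2) and (P3). At $\mu=\mu_0$, (P1) gives $\mu_0g(a_{ij},u)\ge g(a_{ij},L_j)$, and (P4) gives $\Pi(u)+\mu_0g(a_{hj},u)\le\Pi(L_j)$. The left side is then at most $y(L_j)+\Pi(L_j)\le c\varphi(L_j)$. This proves Eq. (4).

Let $\beta_k$ be the sum of $b_i^k$ over all present workers. Since $\theta_i\le\varepsilon\tilde O/m$, idle workers contribute at most $\varepsilon\tilde O$. By Lemma 5, (P4), and (P3), roster $S_j$ contributes at most $cV_j\varphi(L_j)$. Thus
$$0=\beta_0\le\beta_1\le\dots\le\beta_K\le(c+\varepsilon)\tilde O\le2\tilde O,$$
and some $k<K$ has $\beta_{k+1}-\beta_k\le2\varepsilon\tilde O$. Summing Eq. (4) over $j$ for this $k$ gives
$$\tilde O\le c\tilde D+\varepsilon\tilde O+(\beta_{k+1}-\beta_k)+(e^\varepsilon-1)\beta_{k+1}\le c\tilde D+6\varepsilon\tilde O.$$
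Equation (3) completes the proof. ∎

### E. Attrition Only

Theorem 1 bounds the total number of reassignments in a mission. Problem 2 requires a bound for each loss, which is obtained by staggering larger re-plans at random. The following policy maximizes over all assignments and is not claimed to be efficient.

**Theorem 3** *Let $H=\lceil\log_2m\rceil$. Problem 2 has a randomized policy with recourse at most $(H+1)^2(\Delta+1)/\varepsilon$ that satisfies $D\ge(1-7\varepsilon)\rho^*\,\mathrm{OPT}$ after every response, with probability one.*

*Proof:* Draw $r$ uniformly from $\{0,\dots,2^H-1\}$. Let $k(t)$ be the largest $k\le H$ such that $2^k$ divides $t+r$, and set $\eta_k=\varepsilon(H+1-k)/(H+1)$. Let $d$ count the workers on which two assignments differ.

Start with a maximizer $\sigma_0$ of $\Phi$. After loss $t$, let $\sigma_t^-$ be the surviving assignment, and choose $\sigma_t$ to maximize $\Phi(\sigma)-\eta_{k(t)}d(\sigma,\sigma_t^-)$. The triangle inequality gives
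$$\Phi(\sigma)\le\Phi(\sigma_t)+\eta_{k(t)}d(\sigma,\sigma_t)\quad\text{for all }\sigma.\tag{5}$$
Thus $\sigma_t$ is stable, and Theorem 2 applies.

Suppose that $k=k(t)<H$. Put $t'=\max\{t-2^k,0\}$, and let $Z$ count the reassignments after losses $t'+1,\dots,t$. Each of these steps uses a penalty of at least $\eta_k$, so
$$\Phi(\sigma_t)\ge\Phi(\sigma_{t'})+\eta_kZ-2^k\Delta.$$
Extend $\sigma_t$ to the team at time $t'$ by leaving the lost workers idle, which does not change $\Phi$. Either $t'=0$ or $k(t')>k$. The maximality of $\sigma_0$ in the first case, or Eq. (5) in the second, gives
$$\Phi(\sigma_t)\le\Phi(\sigma_{t'})+\eta_{k+1}(Z+2^k).$$
Therefore loss $t$ causes at most $Z\le2^k(H+1)(\Delta+1)/\varepsilon$ reassignments. The same bound holds when $k(t)=H$, because $m\le2^H$. Finally, $\Pr[k(t)=k]\le2^{-k}$, and summing over $k$ proves the claim. ∎

## V. Optimality of the Threshold

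### A. Lower Bound

The hard instances consist of waves of workers, with each wave much smaller and individually stronger than the one before. The events of later waves pay for too few reassignments to move an earlier wave. Each wave is therefore, in effect, assigned irrevocably.

**Theorem 4** *For every $\rho>\rho^*$ there are $\ell\ge2$ and $\kappa>0$ such that, for all sufficiently large $m$, every policy with ratio $\rho$ in Problem 1 or Problem 2 has recourse*
$$R\ge\kappa\,m^{1/(\ell-1)}.$$
*This holds with $\ell$ tasks of unit value, for centralized randomized policies with unlimited computation that know every potential worker in advance.*

*Proof:* Take $\ell$ and $\alpha_k$ from Lemma 2, and let $N=\lfloor(m/2^\ell)^{1/(\ell-1)}\rfloor$. For each $k\in\{1,\dots,\ell\}$ and each set $A$ of $\ell-k+1$ tasks, create a *level-$k$ wave* of $N^{\ell-k}$ workers. Each has $Pk_{ij}=\varphi(\alpha_k/N^{\ell-k})$ for $j\in A$ and $Pk_{ij}=0$ otherwise. There are at most $2^\ell N^{\ell-1}\le m$ workers in all. In this proof loads are untruncated, so a level-$k$ wave carries total load $\alpha_k$.

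In each problem, a random event sequence will lead to a *checkpoint* with the following structure. There is a uniformly random ordering $j_1,\dots,j_\ell$ of the tasks, and exactly the waves for $A_k=\{j_k,\dots,j_\ell\}$, $1\le k\le\ell$, are present. For $k<\ell$, *snapshot $k$* is the assignment of the wave for $A_k$ just before $j_k$ is drawn. Snapshot $\ell$ is taken at the checkpoint. The number $Z_k$ of reassignments between snapshot $k<\ell$ and the checkpoint will satisfy
$$\mathbb EZ_k\le2^\ell RN^{\ell-k-1}.\tag{6}$$

For Problem 2, start with all waves present and let $A_1$ contain all tasks. For $k=1,\dots,\ell-1$, draw $j_k$ uniformly from $A_k$ and remove every level-$(k+1)$ wave except the one for $A_k-j_k$. The checkpoint is the final time. At most $2^\ell N^{\ell-k-1}$ losses follow snapshot $k$, which gives Eq. (6).

For Problem 1, define a procedure $\mathrm{Run}(k,A)$ as follows. First the wave for $A$ arrives. If $k<\ell$, the procedure then repeats the following $N$ times: draw $j$ uniformly from $A$ and call $\mathrm{Run}(k+1,A-j)$. Finally the wave departs.

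Call $\mathrm{Run}(1,A_1)$. There are $N^{k-1}$ calls at level $k$, and hence $T=2\ell N^{\ell-1}$ events in all. Independently choose a uniformly random level-$\ell$ call, and place the checkpoint after the response to its arrival. The draws leading to this call are $j_1,\dots,j_{\ell-1}$. The level-$(k+1)$ call containing the checkpoint is uniform among $N^k$ calls that are disjoint in time. Thus $\mathbb EZ_k\le RT/N^k$, which gives Eq. (6) because $2\ell\le2^\ell$.

Now consider either problem. Given the history at snapshot $k$, each $j_q$ with $q\ge k$ is uniform on $A_k$. Snapshot $k$ therefore places expected load at most $\alpha_k/(\ell-k+1)$ on $j_q$. It places no load on $j_q$ for $q<k$. Together, the snapshots place expected load at most $\bar u_q$ on $j_q$.

The level-$k$ workers that move after their snapshot carry load at most $Z_k\alpha_k/N^{\ell-k}$. Since $\varphi$ is nondecreasing, concave, and 1-Lipschitz, Jensen's inequality and Eq. (6) give, at the checkpoint,
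$$\mathbb ED\le\sum_q\varphi(\bar u_q)+\frac{2^\ell R}{N}\sum_k\alpha_k.$$
Assigning each level-$k$ wave to $j_k$ shows that $\mathrm{OPT}\ge\sum_k\varphi(\alpha_k)$. A policy with ratio $\rho$ must therefore have
$$R\ge N\,\frac{\rho\sum_q\varphi(\alpha_q)-\sum_q\varphi(\bar u_q)}{2^\ell\sum_k\alpha_k}.$$
By Lemma 2, the fraction is positive and independent of $m$. ∎

### B. Overall Threshold

Running Algorithm 1 to stability after each event defines a policy for Problem 1. Theorems 1–4 then give the main result.

**Corollary 1** *In both Problem 1 and Problem 2, every fixed ratio below $\rho^*$ is attainable with recourse polylogarithmic in $m$, and every fixed ratio above $\rho^*$ requires recourse $m^{\Omega(1)}$. In Problem 1, a deterministic policy with recourse $O(\log m)$ suffices.*

The same proofs apply to budgeted allocation, the problem underlying AdWords [21], with no assumption that bids are small.

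**Corollary 2** *If the objective is $\sum_jV_j\min\{1,\sum_{i\in S_j}a_{ij}\}$ with arbitrary $a_{ij}\in[0,1]$, then Corollary 1 holds with $1-1/e$ in place of $\rho^*$.*

*Proof:* Let $\varphi(x)=\min\{x,1\}$, $c_0=e/(e-1)$, and $\pi(u)=c_0(1-e^{u-1})^+$, which is the price of [21]. Take
$$G(u)=\pi(u)+\varepsilon e^{-u},\quad g(a,u)=\varphi(a)G(u),\quad\Pi(u)=\int_0^uG,\quad y=1-\pi,\quad c=c_0+\varepsilon.$$
Properties (P1) and (P4) hold because $G$ is positive and decreasing. Property (P2) holds because $0\le\pi\le1$. Property (P3) follows from
$$\int_0^u\pi+y(u)=c_0\varphi(u),\qquad\varphi(a)\pi(u)\le c_0\big(\varphi(u+a)-\varphi(u)\big),\qquad1-e^{-u}+\varphi(a)e^{-u}\le\varphi(u+a).$$
Since $c+\varepsilon\le2$, Section IV applies, with no truncation of loads. For the lower bound, take all $\alpha_k=1$. Then $\ell^{-1}\sum_q\varphi(\bar u_q)\to\int_0^\infty e^{-\tau}\varphi(\tau)\,d\tau=1-1/e$, and the proof of Theorem 4 applies with loads $1/N^{\ell-k}$. ∎

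**Remark 1** *The instances in Theorem 4 use very small kill probabilities, so larger ratios may be possible when nonzero probabilities are bounded away from zero. The upper bounds on recourse are amortized or in expectation. A polylogarithmic bound that holds with certainty after every event is not proved here.*

## VI. Conclusion

This paper determined how much of the optimal value a changing team can retain while reassigning few of its members. For unrestricted kill probabilities the threshold is $\rho^*\approx0.674$, and crossing it raises the required number of reassignments per event from polylogarithmic to polynomial. Under arrivals and losses, local atomic exchanges executed in any order approach the threshold. At this level of recourse, central coordination, randomization, and unlimited computation therefore do not improve the worst-case guarantee.

## Appendix

*Proof of Lemma 1:* Write $F(v,\delta)=\delta-v/(v+\delta)$. For $v<1/2$, one has $\delta_-=\frac25(1+v)$ and $v+\delta_-\le1.1$, so $F(v,\delta_-)\le\frac25=\delta_-'$. For $v>1/2$,
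$$F(v,\delta_-)=\frac1{(2+v)(v^2+3v+1)}\le\frac1{(2+v)^2}=\delta_-'.$$
For $\delta_+$, put $\xi=2.1+2v$ and $x=\xi-2>0$. Direct expansion gives
$$F(v,\delta_+)-\delta_+'=\frac{0.4-0.7x+1.05x^2+0.5x^3}{\xi^3(v+\delta_+)}>0,$$
since the quadratic part of the numerator has negative discriminant.

By the comparison principle, a solution that starts between $\delta_-$ and $\delta_+$ at $v=n$ stays between them when continued backward to $v=0$. The sets of initial values whose solutions stay in this strip on $[0,n]$ are therefore nonempty, compact, and nested. A point of their intersection gives the required solution. Since $\partial F/\partial\delta\ge1$, the difference between two distinct positive solutions grows at least exponentially. This proves uniqueness. ∎

*Proof of Lemma 2:* The map $\tau(v)=\int_0^vds/z(s)$ is an increasing bijection of $[0,\infty)$ because $2/5\le z\le v+1$. Let $\alpha(\tau)$ be its inverse, and let $U(\tau)=u(\alpha(\tau))$. Then $U(0)=0$ and $U'=\alpha$. Since $\varphi(v)=y+ve^{-v}$, Eq. (2) gives
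$$\varphi(\alpha)=c\varphi(U)-\Pi(U)+\frac{d}{d\tau}\Pi(U).$$
Multiply by $e^{-\tau}$ and integrate. The last two terms cancel because $\Pi(0)=0$ and $\Pi$ is bounded. Thus
$$\int_0^\infty e^{-\tau}\varphi(U)\,d\tau=\rho^*\int_0^\infty e^{-\tau}\varphi(\alpha)\,d\tau>0.$$

For a given $\ell$, set $\tau_q=\sum_{k\le q}1/(\ell-k+1)$ and $\alpha_q=\alpha(\tau_q)$. Fix $s\in(0,1)$, take $q=\lceil s\ell\rceil$, and let $\ell\to\infty$. Then $\tau_q\to\tau=-\ln(1-s)$, and the Riemann sum $\bar u_q$ tends to $U(\tau)$. By bounded convergence, $\ell^{-1}\sum_q\varphi(\bar u_q)$ and $\ell^{-1}\sum_q\varphi(\alpha_q)$ tend to the two integrals above. Their ratio tends to $\rho^*$. ∎

*Proof of Lemma 3:* Two estimates are established first. The inequality $1/\xi+\xi/10\ge2/\sqrt{10}>0.61$ gives $\delta_+(v)\le0.6+0.2v$. Hence the load $\hat u$ at which $v(\hat u)=1$ satisfies
$$\hat u\ge\int_0^1\frac{s\,ds}{0.6+1.2s}=\frac{1-\frac12\ln3}{1.2}>\frac38.$$
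Second, with primes now denoting derivatives with respect to load,
$$(1+v)v'\ge(1+v)\Big(1+\frac{\delta_-(v)}{v}\Big)\ge\frac{16}5\qquad(0<v\le1).\tag{7}$$
For $v\le1/2$, the middle expression is $1.8+1.4v+0.4/v\ge1.8+2\sqrt{0.56}>3.2$. For $v\ge1/2$, it exceeds $16/5$ by
$$\frac{(v-2/3)^2(v+32/15)+7/135}{v(2+v)}.$$

Set $\lambda=3/(5\hat u)<8/5$. Define the continuous increasing function $w$ by $w(u)=2/5+\lambda u$ for $u\le\hat u$ and $w(u)=v(u)$ for $u\ge\hat u$. Let
$$g(a,u)=e^{-v(u)}\int_0^a\min\{1,e^{w(u)-s}\}\,ds,\qquad G(u)=\lim_{a\to\infty}g(a,u)=(1+w(u))e^{-v(u)}.\tag{8}$$

Equation (7) gives $v'\ge8/5>\lambda$ on $(0,\hat u]$. Thus $w-v$ decreases from $2/5$ to $0$ on that interval, and $v\le w\le v+2/5\le z$ everywhere. Moreover, for $x>0$ with $x\ne\hat u$,
$$(1+w(x))v'(x)-w'(x)\ge\sup_{0<s\le x,\ s\ne\hat u}w'(s).\tag{9}$$
For $x<\hat u$, the left side is at least $16/5-\lambda\ge\lambda$. For $x>\hat u$, it equals the value of $z$ at $x$. This value bounds the right side because $z$ is increasing, $z\ge8/5$ at $\hat u$, and $w'=z/v\le z$ beyond $\hat u$. In particular, Eq. (9) shows that $G$ is decreasing.

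The following fact is used twice: if the ratio of two positive integrands is nondecreasing, then so is the ratio of their integrals from zero.

For (P1), the ratio of the integrand in Eq. (8) at $u'$ to that at $u$ is nondecreasing in $s$ because $w(u')\ge w(u)$. Hence $g(a,u')/g(a,u)$ is nondecreasing in $a$, with limit $G(u')/G(u)\le1$.

For (P2), the inequality $w\ge v$ gives $\partial g/\partial a\ge\min\{e^{-v},e^{-a}\}$. Therefore
$$\varphi(a)-g(a,u)\le\int_0^{v}(e^{-s}-e^{-v})\,ds=y(u).$$
Apply this with $a=\sum_qa_q$, and use the subadditivity of the concave function $g(\cdot,u)$.

For (P3), the ratio $g(a,u)/\varphi(a)$ is nondecreasing in $a$, with limit $G(u)\le(1+z)e^{-v}=ce^{-u}$. Thus
$$g(a,u)\le ce^{-u}\varphi(a)=c\big(\varphi(u+a)-\varphi(u)\big),$$
and adding Eq. (2) gives (P3).

For (P4), fix $u$ and define, for $x\ge u$,
$$E(x)=(1+w(u))\big(\Pi(x)-\Pi(u)\big)-(x-u)G(x).$$
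The function $E$ is continuous and $E(u)=0$. For $x>u$ with $x\neq\hat u$, Eq. (9) gives
$$E'(x)=e^{-v(x)}\Big[w(u)-w(x)+(x-u)\big((1+w(x))v'(x)-w'(x)\big)\Big]\ge0.$$
Hence $E(u+a)\ge0$, which is the inequality
$$ae^{-v(u)}\,\frac{G(u+a)}{G(u)}\le\Pi(u+a)-\Pi(u).$$
Since $g(a,u)\le ae^{-v(u)}$, property (P4) follows. ∎
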